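\documentclass[journal, onecolumn, 10pt, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ts}{T_{\mathrm{search}}}
\newcommand{\Tm}{T_{\mathrm{merge}}}
\newcommand{\Tp}{T_{\mathrm{split}}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\Sift}{\textsc{Sift}}
\newcommand{\Alg}{\mathrm{SMS}}

\begin{document}
\title{Almost Instance-Optimal Active Clustering\\ Under Heterogeneous Pairwise Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the clustering of $M$ items into an unknown number $K$ of groups from actively chosen pairwise queries. The probability of a positive answer is an arbitrary unknown function of the two clusters involved, above $1/2$ within a cluster and below $1/2$ across clusters. We prove an explicit, non-asymptotic lower bound for every instance without singleton clusters. It holds even for algorithms tailored to the noise matrix and the cluster sizes. We then design one efficient algorithm that knows neither, and that matches the bound up to logarithmic factors whenever the smallest cluster size $\nmin$ is at least $\sqrt M$. For smaller clusters it loses a factor $\sqrt M/\nmin$, and we prove that, up to logarithms, no algorithm can guarantee a smaller loss. Our results show that the familiar cost of $MK$ queries is tied to homogeneous noise. Randomly perturbed error rates allow $\tO(M)$ queries for every $K$, which for large $K$ is far fewer than a noiseless oracle needs. Error rates governed by a $D$-dimensional geometry lead to $\widetilde\Theta(MK^{2/(D+2)})$ queries.
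\end{abstract}

\section{Introduction}

In many clustering tasks, the only way to learn about the items is to ask whether two of them belong together. The answers come from crowd workers or from costly checks, and they are sometimes wrong. An agent that chooses its queries adaptively wants to recover the whole partition with high confidence from as few answers as possible \cite{MS17,CVH23}.

Teo, Karthik, Vinayak and Tan \cite{TKVT26} cast this task as a fixed-confidence pure exploration problem. In their model, a pair answers positively with probability $p>1/2$ within a cluster and $q<1/2$ across clusters. They characterize the sample complexity as the error probability $\delta$ vanishes, and show that the closest alternatives to an instance merge two clusters or split one. Among the directions they leave open are heterogeneous noise levels and large problems in which most pairs can never be queried.

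We address these two directions together. Under homogeneous noise, comparing an item with a wrong cluster says nothing about which of the other clusters is right, so order $MK$ queries are needed for clusters of equal size. Real confusions are less uniform: a husky is mistaken for a malamute more often than for a poodle. The rate of wrong answers against a fixed reference item then measures the item being classified. We therefore allow an arbitrary matrix of probabilities indexed by pairs of clusters, as in the general Stochastic Block Model (SBM). We ask how many queries each such instance needs, and whether this number can be attained without knowing the matrix.

The limit $\delta\to0$ does not answer either question. It hides both the cost of locating each item's cluster and the cost of finding good reference items. Our bounds are therefore uniform in $M$, $K$ and $\delta$.

{\bf Contributions.} Let $\nmin\ge2$ be the smallest cluster size and let $r=\sqrt M/\nmin$.
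\begin{itemize}[leftmargin=*]
\item We prove an instance-dependent lower bound with three explicit terms, which account for finding the partition, excluding merges and excluding splits (Theorem~\ref{thm:lower}).
\item We design an algorithm that is within a factor $\tO(1+r)$ of the best algorithm tailored to the instance, at every confidence level. As $\delta\to0$, the factor improves to $1+\tO(r)$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:opt}). The algorithm only counts and sorts.
\item We show that the factor $r$ is necessary up to logarithms (Theorem~\ref{thm:gap}). Thus $\sqrt M$ is the cluster size at which instance optimality becomes possible.
\item We evaluate the bounds for randomly perturbed and for geometric noise. In both cases the algorithm needs far fewer than $MK$ queries, even with very small clusters (Section~\ref{sec:examples}).
\end{itemize}

{\bf Related Works.} Mazumdar and Saha \cite{MS17} and Xia and Huang \cite{XH22} study homogeneous noise with one answer per pair. Chen, Vinayak and Hassibi \cite{CVH23} allow repeated queries and unknown error rates, and use $\tO(MK/\Delta^2)$ queries when all rates are $\Delta$ away from $1/2$. All of these bounds grow as $MK$. Near-linear query counts are known for similarities with a hierarchical structure \cite{EDSN11,KBXS12}.

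The closest works to ours are \cite{YP19} and \cite{GTV25}. Yun and Proutiere \cite{YP19} optimize adaptive sampling in the general SBM with a fixed number of clusters as $M\to\infty$, where the matrix can be learned at negligible cost. Graf, Thuot and Verzelen \cite{GTV25} cluster items into two groups by first finding a discriminating feature and then measuring it on all items. Our reference items play the role of their features, but we need many of them, found recursively, for an unknown number of groups. Other bandit clustering models appear in \cite{AOPY24,YZT24,TCGV24}. The last of these lists non-asymptotic adaptation to heterogeneous distances and sizes as open in its setting.

Several of our tools have known sources. The merge and split alternatives come from \cite{TKVT26}. Lower bounds that swap two arms or two items appear in \cite{SJR17,AOPY24}. Our variance parameter is a noisy analogue of Dasgupta's splitting index \cite{Das05}. We choose thresholds by the region-growing argument of Leighton and Rao \cite{LR99}, and we separate search from verification as in \cite{Kar16}.

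\section{Problem Setup and Preliminaries}

There are $M\ge2$ items, and item $u\in[M]$ has a label $c_u\in[K]$. Cluster $a$ is $g_a=\{u:c_u=a\}$, with size $n_a\ge1$. We write $\bn=(n_a)_a$ and $\nmin=\min_an_a$. A query to two distinct items $u,v$ returns an independent sample of $\mathrm{Ber}(B_{c_uc_v})$, where $B\in[0,1]^{K\times K}$ is symmetric and
\[
B_{aa}>1/2>B_{ab}\qquad\text{for all }a\ne b .
\]
If $n_a=1$, the entry $B_{aa}$ is never observed, and we set it to $1/2$ by convention. An \emph{instance} is a pair $C=(c,B)$. The set $\mathcal C$ contains all instances on $M$ items, with any number of clusters. The model of \cite{TKVT26} is the case $B_{aa}=p$, $B_{ab}=q$.

Throughout, $\delta\in(0,1/10]$ and $L=\ln(1/\delta)$. An algorithm is \emph{$\delta$-correct} if, on every $C\in\mathcal C$, it stops and outputs the true partition with probability at least $1-\delta$. Its number of queries is denoted by $\tau_\delta$.

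{\bf Benchmark:} Let $\pi C$ be the instance obtained by permuting the items of $C$ by $\pi$. Define
\[
\OPT_\delta(C)=\inf_{\delta\text{-correct algorithms}}\ \max_\pi\ \E_{\pi C}[\tau_\delta].
\]
The algorithm in the infimum may be designed with full knowledge of $K$, $B$ and $\bn$.

{\bf Angular Coordinates:} Let $d(x,y)$ be the binary KL divergence, and let $\vartheta(x)=\arcsin\sqrt x-\pi/4$. Then
\begin{equation}\label{eq:angle}
\sqrt{xy}+\sqrt{(1-x)(1-y)}=\cos(\vartheta(x)-\vartheta(y)),\qquad d(x,y)\ge(\vartheta(x)-\vartheta(y))^2,\qquad d(x,\tfrac12)\le4\vartheta(x)^2 .
\end{equation}
The second relation follows from the first by Jensen's inequality and $-2\ln\cos t\ge t^2$. The third follows from $d(x,\frac12)\le(2x-1)^2=\sin^2(2\vartheta(x))$. We set $\theta_{ab}=\vartheta(B_{ab})$ for clusters and $\theta(u,v)=\theta_{c_uc_v}$ for items. Two distinct items are in the same cluster exactly when $\theta(u,v)>0$. The \emph{margin} is $\Delta=\min_{u\ne v}|\theta(u,v)|$.

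{\bf Notation:} The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The symbols $\tO$ and $\widetilde\Theta$ also hide an absolute power of $\ln(M/\Delta)$. We use two weight vectors on $[K]$, namely $w=\bn$ and the all-ones vector $w=\one$. For $A\subseteq[K]$, let $w(A)=\sum_{a\in A}w_a$. We write $\E_{w,A}$ and $\Var_{w,A}$ when clusters are drawn independently from $A$ with probabilities $w_a/w(A)$.

\section{Lower Bound}\label{sec:lower}

Suppose an item is known to belong to one of the clusters in a set $A$. Comparing it with a member of cluster $z$ is useful to the extent that the column $\theta_{\cdot z}$ varies over $A$. This suggests the quantities
\[
V(A)=\max_{z\in[K]}\Var_{\bn,A}(\theta_{\cdot z}),\qquad
V_1(A)=\max\Big\{\max_{z\in[K]}\Var_{\one,A}(\theta_{\cdot z}),\ \Var_{\one,A}(a\mapsto\theta_{aa})\Big\}.
\]
The diagonal appears in $V_1$ because, once the clusters have been found, their internal rates also tell them apart. Call $A$ \emph{balanced} if it is nonempty and $n_a\le\bn(A)/2$ for all $a\in A$. Define
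\[
\Ts=\max_{\mathcal A}\sum_{A\in\mathcal A}\frac{\bn(A)}{V(A)},\qquad
\Tm=\max_{\mathcal A}\sum_{A\in\mathcal A}\frac{|A|}{V_1(A)},\qquad
\Tp=\sum_{a:\,n_a\ge2}\frac{n_a}{2\,d(B_{aa},1/2)} .
\]
Both maxima run over families $\mathcal A$ of disjoint subsets of $[K]$. The sets must be balanced in $\Ts$, and must have at least two elements in $\Tm$.

\begin{theorem}\label{thm:lower}
For every instance $C$ with $\nmin\ge2$,
\[
\OPT_\delta(C)\ge\Tp\,(L-1),\qquad \OPT_\delta(C)\gtrsim\frac{\Tm\,L}{\ln M},\qquad \OPT_\delta(C)\ge\frac{\Ts}{900}.
\]
\end{theorem}
Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}. The proof of the third bound uses correctness only on permutations of $C$. That bound therefore holds even if the algorithm is promised $B$ and $\bn$.

\begin{remark}\label{rem:homog}
Take $K\ge2$ clusters of equal size, with $B_{aa}=p$ and $B_{ab}=q$, and let $\omega=\vartheta(p)-\vartheta(q)$. Then $V(A)=V_1(A)=\omega^2(|A|-1)/|A|^2$. Hence $\Ts\asymp MK/\omega^2$ and $\Tm\asymp K^2/\omega^2$. In particular, the noiseless oracle $(p,q)=(1,0)$ requires order $MK$ queries. We demand correctness on a larger class than \cite{TKVT26} does, so our constants as $\delta\to0$ differ from theirs even on these instances.
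\end{remark}

\section{Achieving the Lower Bound Up to Logarithmic Factors}\label{sec:upper}

The lower bound suggests dividing the items recursively, each time along a column of large variance. There are three obstacles. The useful columns are unknown. A column may isolate only a few items, so we cannot afford a new search after every division. Finally, the values in a column may have no visible gap, so that any threshold risks cutting through a cluster. The procedure $\Sift$ below shares one search among many divisions, and postpones the few items that fall near a threshold.

\subsection{A Refinement-Based Sampling Rule}

Let $\ell_0=\lceil c_0\log_2M\rceil$, where $c_0\ge8$ is a sufficiently large absolute constant. The procedure $\Sift(U,\ell,\kappa)$ takes a set of items $U$, an integer $\ell\ge\ell_0$ and a number $\kappa\ge10\ell$. Some items $u\in U$ may come with a \emph{partner} $u'\notin U$, believed to lie in the same cluster.

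{\bf Readings and Probes:} To \emph{read} $\theta(u,v)$ at precision $\gamma$, query the pair $\lceil\kappa/\gamma^2\rceil$ times and apply $\vartheta$ to the empirical mean. The reading is \emph{accurate} if its error is at most $\gamma$. Each item $k\in[M]$ defines a \emph{probe}
\[
\varphi_k(u)=\min\{\theta(u,k),0\}.
\]
It is constant on clusters, and it is read by clipping a reading of $\theta(u,k)$. The value $\varphi_k(k)=0$ needs no query. If every item of the input set has a partner, there is one more probe, $\varphi_\star(u)=\theta(u,u')$.

{\bf Operations:} The procedure divides $U$ into \emph{cells}, which await further work, and \emph{leaves}, which do not. Two operations remove items from the current cell $S$.
\begin{itemize}[leftmargin=*]
\item \textsc{Extract}$(k,\eta)$. Read $\theta(u,k)$ at precision $\eta/8$ for all $u\in S\setminus\{k\}$. The items whose reading exceeds $\eta/4$, together with $k$ if $k\in S$, form a leaf. Abort if this set is empty.
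\item \textsc{Cut}$(\varphi,\eta)$. Read $\varphi(u)$ at precision $\gamma=\eta/(36\ell^2)$ for all $u\in S$. Let $x_u$ be the readings and $\mu$ their median. Negating all readings if necessary, assume that at least as many lie above $\mu+\eta/6$ as below $\mu-\eta/6$. For $0\le i\le\ell^2$, let
\[
t_i=\mu+\eta/6-6\gamma i,\qquad G_i=|\{u\in S:x_u>t_i\}| .
\]
Abort if $G_0=0$. Otherwise, choose $i<\ell^2$ with $G_{i+1}\le(1+1/\ell)G_i$, which exists because $(1+1/\ell)^{\ell^2}>M$. The set $P=\{u\in S:x_u>t_i-3\gamma\}$ becomes a new cell. The items with $t_{i+1}<x_u\le t_i$ are \emph{flagged}.
\end{itemize}

{\bf Tests:} An operation is carried out only after a cheap test suggests that it will pay for itself. Let $u,v$ be independent and uniform in $S$. For \textsc{Cut}, put $\xi=|\varphi(u)-\varphi(v)|$. For \textsc{Extract}, put $\xi=\theta(u,k)$ if $u\ne k$, and $\xi=0$ otherwise. The test at \emph{level} $h'$ and \emph{scale} $\eta$ sets $\alpha=1/(h'\eta^2)$ and draws $\lceil120\ell/\alpha\rceil$ independent copies of $\xi$. It estimates each copy from readings at precision $\eta/8$. It \emph{fires} if at least a fraction $\alpha/2$ of the estimates are at least $3\eta/4$.

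{\bf Passes:} A \emph{pass} at level $h$ on a cell $S$ of initial size $s\ge2$ starts by listing the following tasks.
\begin{enumerate}[label=(\alph*)]
\item For each $k$ that lies in $S$ or is the partner of an item of $S$: \textsc{Extract} with $k$ and \textsc{Cut} with $\varphi_k$, at level $h$.
\item If $\varphi_\star$ is available: \textsc{Cut} with $\varphi_\star$, at level $h$.
\item For $j=0,\dots,\log_2h$, draw a list $Z_j$ of $120\,\ell\,2^js$ independent uniform items of $[M]$. For each $k\in Z_j$: \textsc{Cut} with $\varphi_k$, at level $2^{-j}h$.
\end{enumerate}
The pass goes through each task, of level $h'$ say, and each scale $\eta\in\{1,\frac12,\frac14,\dots\}$ with $h'\eta^2\ge1$. It runs the test, performs the operation if the test fires, and repeats until the test does not fire. The pass is interrupted as soon as $|S|\le3s/4$, and what is left of $S$, if anything, becomes a new cell. If the pass is never interrupted, the final set $S$ is \emph{stuck}.

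{\bf Rounds:} $\Sift$ starts with $h=1$ and repeats the following \emph{round} until $U$ is empty.
\begin{enumerate}
\item Clear all flags and start from the single cell $U$. Declare cells of size one to be leaves, and run passes at level $h$ on the other cells, until only leaves and stuck sets remain.
\item Output every leaf that contains an unflagged item, and delete that leaf from $U$.
\item If more than half of $U$ remains, the round has \emph{stalled}. In that case, double $h$, and abort if $h>2^\ell$.
\end{enumerate}

\begin{proposition}\label{prop:sound}
$\Sift$ makes at most $8^\ell\kappa$ queries, and all its readings are accurate with probability at least $1-e^{2\ell-\kappa}$. If all readings are accurate and every partner is in the right cluster, then $\Sift$ either aborts or outputs the true partition of $U$.
\end{proposition}

To state the cost of $\Sift$, we describe the sets on which it can get stuck. Let $\theta^-_{az}=\min\{\theta_{az},0\}$. Let $\rho(a,b)$ be the largest $t$ such that the clusters $z$ with $|\theta^-_{az}-\theta^-_{bz}|\ge t$ contain at least half of all items. For $w(A)\ge2$, let $\hh_w(A)$ be the largest $h$ that satisfies the following conditions.
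\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item $h\,w_a\theta_{aa}^2\le w(A)$ and $h\,\Var_{w,A}(\theta_{\cdot a})\le1$ for all $a\in A$.
\item $h\,\Var_{w,A}(\theta_{\cdot z})\le1+M/(n_zw(A))$ for all $z\in[K]$.
\item $h\,\E_{w,A}[\rho(a,b)^2]\le1$.
\item If $w=\one$ and $\nmin\ge2$, then $h\,\Var_{\one,A}(a\mapsto\theta_{aa})\le1$.
\end{enumerate}
Let $\Phi_w$ be the maximum of $\sum_{A\in\mathcal A}w(A)\hh_w(A)$ over families of disjoint sets with $w(A)\ge2$. We always have
\begin{equation}\label{eq:crude}
\hh_w(A)\le2|A|/\Delta^2 .
\end{equation}
Indeed, let $a\in A$ have the largest weight. If $w_a\ge2$, the first part of (H1) gives \eqref{eq:crude}. Otherwise all weights in $A$ equal one, $|A|\ge2$ and $\Var_{w,A}(\theta_{\cdot a})\ge\Delta^2/(2|A|)$.

\begin{proposition}\label{prop:cost}
Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $U=[M]$, there are no partners, and $w=\bn$; or
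\item $U$ contains one item of each cluster, exactly those from non-singleton clusters have partners, all partners are in the right cluster, and $w=\one$.
\end{enumerate}
Then $\Sift$ makes $\lesssim\ell^7\kappa(|U|+\Phi_w)$ queries in expectation. Moreover, there is $\ell^*\lesssim\ln(M/\Delta)$ such that for $\ell\ge\ell^*$ it aborts with probability at most $e^{-7\ell}$.
\end{proposition}
Propositions~\ref{prop:sound} and~\ref{prop:cost} are proved in Appendices~\ref{app:sound} and~\ref{app:cost}.

\subsection{A Stopping Rule Based on Merges and Splits}

Our algorithm, $\Alg$ (\underline{S}earch, \underline{M}erge test, \underline{S}plit test), makes one \emph{attempt} for each $\ell=\ell_0,2\ell_0,4\ell_0,\dots$ An attempt is abandoned as soon as one of its steps aborts or fails.
\begin{enumerate}
\item \emph{Search.} Run $\Sift([M],\ell,10\ell)$ to obtain a candidate partition.
\item \emph{Merge test.} Let $R$ contain one item of each candidate block. Give each of them a partner from its block, unless the block is a singleton. Run $\Sift(R,\ell,10\ell+L)$. The step fails unless every set it outputs is a singleton.
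\item \emph{Split test.} Arrange each block of size at least two in a cycle, using two parallel edges for a block of size two. Let $N=\lceil16^\ell L\rceil$ and $\beta=L/2+\ell+\ln N$. Query each edge afresh until its empirical mean $\hat x_t$ after $t$ answers satisfies $\hat x_t>1/2$ and $t\,d(\hat x_t,1/2)\ge\beta$. The step fails if some edge has not met this condition after $N$ answers.
\end{enumerate}
If all three steps succeed, $\Alg$ stops and outputs the candidate. Besides querying, it only counts and sorts. With unit-cost arithmetic, its running time obeys the query bounds below up to a logarithmic factor.

\begin{proposition}\label{prop:general}
$\Alg$ is $\delta$-correct. For every $C\in\mathcal C$, with or without singleton clusters,
\[
\E_C[\tau_\delta]\le\Big(1+\frac1M\Big)\Tp\,(L+2\ln L)+\tO\big(\Tp+M+\Phi_\bn+(K+\Phi_\one)L\big).
\]
\end{proposition}
Proposition~\ref{prop:general} is proved in Appendix~\ref{app:general}. By \eqref{eq:crude}, $\Alg$ never needs more than $\tO((MK+(M+K^2)L)/\Delta^2)$ queries in expectation. Our main result compares it with the lower bound.

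\begin{theorem}\label{thm:upper}
For every instance with $\nmin\ge2$, and with $r=\sqrt M/\nmin$, $\Alg$ satisfies
\[
\E_C[\tau_\delta]\le\Tp\,(L+2\ln L)+\tO\Big((1+r)(\Ts+\Tp)+r\,(\Tm+\Tp)\,L\Big).
\]
If $r\le1$, the term $\Tm$ may be omitted.
\end{theorem}
Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}. Its right-hand side is invariant under permutations of the items. Together with Theorem~\ref{thm:lower}, it gives the following.

\begin{corollary}\label{cor:opt}
For every instance with $\nmin\ge2$, $\Alg$ satisfies
\[
\sup_{\delta\le1/10}\frac{\E_C[\tau_\delta]}{\OPT_\delta(C)}\le\tO(1+r),\qquad
\limsup_{\delta\to0}\frac{\E_C[\tau_\delta]}{\OPT_\delta(C)}\le1+\tO(r).
\]
If $\nmin\ge\sqrt M$, then $\OPT_\delta(C)=\widetilde\Theta(\Ts+\Tp L)$.
\end{corollary}

\subsection{On the Suboptimality Gap of $\Alg$}

The factor $r$ arises because a useful reference cluster is hard to find when it is small. This difficulty affects every algorithm.

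\begin{theorem}\label{thm:gap}
Let $M$ be sufficiently large, let $\nu$ be an integer with $2\le\nu\le\sqrt M/10$, and let $1/M\le\delta\le1/10$. There is a family $\mathcal H\subset\mathcal C$ of instances with $\nmin=\nu$ and $\Delta\ge\pi/12$ such that $\OPT_\delta(C)=\tO(M)$ for all $C\in\mathcal H$, while every $\delta$-correct algorithm satisfies
\[
\max_{C\in\mathcal H}\E_C[\tau_\delta]\gtrsim\frac{\sqrt M}{\nu}\cdot\frac{M}{\ln M}.
\]
\end{theorem}
Theorem~\ref{thm:gap} is proved in Appendix~\ref{app:gap}. Hence, at constant margin and confidence, the best ratio to $\OPT_\delta$ that one algorithm can guarantee is $\widetilde\Theta(1+\sqrt M/\nmin)$.

\section{Examples}\label{sec:examples}

The instances in Theorem~\ref{thm:gap} hide their information in a few columns. When typical columns are informative, the factor $r$ disappears. We first show that a random perturbation of the error rates removes the dependence on $K$.

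\begin{proposition}\label{prop:generic}
Consider $K$ clusters of equal size, possibly one, and let $\sigma>0$. Suppose $\theta_{aa}\ge\sigma$ for non-singleton clusters. Draw the entries $\theta_{ab}$, $a<b$, independently, each uniformly from an arbitrary interval of length $\sigma$ in $[-\pi/4,-\sigma]$. With probability at least $1-K^2e^{-K/8}$ over this draw, $\Alg$ satisfies $\E_C[\tau_\delta]=\tO(ML/\sigma^2)$.
\end{proposition}

By Remark~\ref{rem:homog}, for fixed $\sigma$ and large $K$ this noisy oracle is much more useful than a noiseless one. Between the two extremes lies noise in which nearby clusters are confused more often than distant ones.

\begin{proposition}\label{prop:geometric}
Fix a dimension $D\ge1$. Place $K=m^D$ clusters of equal size $M/K\ge2$ at the points $x_a$ of the grid $\{1/m,\dots,1\}^D$, where $m\ge2$. Let $\theta_{aa}=\frac14$, and let $\theta_{ab}=-\frac14-\frac1{2D}\|x_a-x_b\|^2$ for $a\ne b$. Then
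\[
\OPT_\delta(C)=\widetilde\Theta\Big(MK^{\frac2{D+2}}+\big(M+K^{1+\frac2{D+2}}\big)L\Big),
\]
and $\Alg$ attains this order. The hidden constants depend on $D$.
\end{proposition}
Both propositions are proved in Appendix~\ref{app:examples}.

\section{Conclusion and Future Research}

We determined, up to logarithmic factors, the sample complexity of every block-model instance whose clusters have at least $\sqrt M$ items, and attained it with one algorithm. For smaller clusters, we determined the worst-case price of not knowing the noise matrix. Unequal error rates carry information, and they can reduce the cost from order $MK$ to nearly linear in $M$.

Three limitations remain. Our upper bounds hide a factor $\ln^8(M/\Delta)$, so $\Alg$ is not practical as it stands. The optimality statements exclude singleton clusters, although correctness and Proposition~\ref{prop:general} cover them. Finally, we rely on items of one cluster having identical error rates. It would be valuable to know how much of the gain survives when this holds only approximately.

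\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix a $\delta$-correct algorithm whose expected cost is finite on all permutations of $C$. For the first two bounds we use the change-of-measure inequality \cite[Lemma~1]{KCG16}. Let $N_e$ be the number of queries to the pair $e$, and let $x_e,x'_e$ be its means under $C,C'$. If $C'$ has a different partition from $C$, then
\begin{equation}\label{eq:com}
\sum_e\E_C[N_e]\,d(x_e,x'_e)\ge d(\delta,1-\delta)\ge\ln\frac1{2.4\delta}\ge L-1\ge L/2 .
\end{equation}

\subsection{Splits}
Let $u\in g_a$. Form $C'$ by moving $u$ to a new cluster, whose mean is $1/2-\epsilon$ against the rest of $g_a$ and is unchanged against all other items. Letting $\epsilon\to0$ in \eqref{eq:com}, the expected number of queries between $u$ and the rest of $g_a$ is at least $(L-1)/d(B_{aa},1/2)$. Summing over $u$ counts each query at most twice, which gives the first bound.

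\subsection{Merges}
Let $H(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2$. This function is convex in $y$, and $H(x,y)\le(\vartheta(x)-\vartheta(y))^2$ by \eqref{eq:angle}. Since $t\ln t-t+1\lesssim(\sqrt t-1)^2\ln M$ for $t\in[0,2M]$, we have
\begin{equation}\label{eq:hel}
d(x,y)\lesssim H(x,y)\ln M\qquad\text{whenever }x\le2My\text{ and }1-x\le2M(1-y).
\end{equation}

Fix $A$ with $m=|A|\ge2$, and write $V=V_1(A)$. Let $\psi$ be a column of $\theta$ or its diagonal, and let $\mu$ be its mean over $A$. Then $\sum_{a\in A}(\psi_a-\mu)^2\le mV$. Using $(\psi_a-\psi_b)^2\le2(\psi_a-\mu)^2+2(\psi_b-\mu)^2$, we obtain for all $a,b\in A$ and all nonnegative $(y_a)$ that
\begin{equation}\label{eq:var}
(\psi_a-\psi_b)^2\le2mV,\qquad \sum_{a,b\in A}\min(y_a,y_b)(\psi_a-\psi_b)^2\le4mV\sum_{a\in A}y_a .
\end{equation}
In particular, $\theta_{aa}^2$ and $\theta_{ab}^2$ are at most $(\theta_{aa}-\theta_{ab})^2\le2mV$ for distinct $a,b\in A$.

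Let $\bar N_{az}$ be the expected number of queries between clusters $a$ and $z$ under $C$, including the case $z=a$. Let $\bar N_a=\sum_z\bar N_{az}$. For distinct $a,b\in A$, form $C'$ by merging $g_a$ and $g_b$. With $\epsilon=1/M$, we choose the new means as follows.
\begin{itemize}[leftmargin=*]
\item For $z\notin\{a,b\}$, suppose $\bar N_{az}\ge\bar N_{bz}$; the other case is symmetric. Take $y=(1-\epsilon)B_{az}+\epsilon B_{bz}<1/2$. By convexity,
\[
H(B_{az},y)\le2\epsilon mV\le2V,\qquad H(B_{bz},y)\le(\theta_{az}-\theta_{bz})^2 .
\]
\item Inside the merged cluster, suppose $\bar N_{aa}\ge\bar N_{bb}$; again the other case is symmetric. Take $y=(1-\epsilon)B_{aa}+\epsilon/2>1/2$. By convexity,
\[
H(B_{aa},y)\le2V,\qquad H(B_{bb},y)\le(\theta_{aa}-\theta_{bb})^2+2V,\qquad H(B_{ab},y)\le2mV .
\]
\end{itemize}
The condition in \eqref{eq:hel} holds in each case. Hence \eqref{eq:com} gives
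\begin{align*}
\frac L{\ln M}\lesssim{}&V(\bar N_a+\bar N_b)+mV\bar N_{ab}+\min(\bar N_{aa},\bar N_{bb})(\theta_{aa}-\theta_{bb})^2\\
&+\sum_{z\in[K]}\min(\bar N_{az},\bar N_{bz})(\theta_{az}-\theta_{bz})^2 .
\end{align*}
Sum over the $m(m-1)$ ordered pairs and apply \eqref{eq:var}. This yields $m^2L/\ln M\lesssim mV\sum_{a\in A}\bar N_a$. Now divide by $mV$ and sum over a disjoint family of sets $A$. The second bound follows because $\sum_a\bar N_a\le2\E_C[\tau_\delta]$.

\subsection{Search}
Let the labeling $c$ be a uniformly random permutation of the given one. Fix a balanced set $A$, write $V=V(A)$, and let $S$ be the set of items with labels in $A$. Given $c$, draw $u,v$ uniformly from $S$, independently of each other and of the run of the algorithm. Let $\bar N$ be the expected number of queries that involve $u$. We will show that
\begin{equation}\label{eq:goal}
128\,V\bar N\ge0.3 .
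\end{equation}
The quantities $\bn(A)\bar N$ of disjoint sets $A$ sum to at most $2\E[\tau_\delta]$, so \eqref{eq:goal} implies the third bound.

Let $a=c_u$ and $b=c_v$, and let $c'$ be $c$ with the labels of $u$ and $v$ exchanged. The triples $(c,u,v)$ and $(c',u,v)$ have the same law. For a cluster $z$, let $\mu_z$ be the mean of $\theta_{\cdot z}$ under $\E_{\bn,A}$, and put $f(y,z)=(\theta_{yz}-\mu_z)^2$. For $k\notin\{u,v\}$, we charge $f(b,c_k)$ to each query $\{u,k\}$ and $f(a,c_k)$ to each query $\{v,k\}$. Let $X$ be the total charge. Define $X'$ in the same way with $a$ and $b$ exchanged.

In $X$, a query to $u$ is charged according to the label of $v$. Given $c$, the run and $u$, this label has the law of $\E_{\bn,A}$, so the average charge is at most $V$. The same holds for queries to $v$. Hence the average of $\E_c[X]$ over triples is at most $2V\bar N$. By symmetry, so is the average of $\E_{c'}[X']$. Since $A$ is balanced, $\Pr(a\ne b)\ge1/2$. We can therefore fix a triple with $a\ne b$ and
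\begin{equation}\label{eq:charges}
\E_c[X]+\E_{c'}[X']\le8V\bar N .
\end{equation}
Because $n_a\ge2$, the labelings $c$ and $c'$ define different partitions.

Halt the algorithm just before the first query that would push $X$ or $X'$ above $1/16$. Let $F$ and $F'$ be the events that it is halted on account of $X$ and of $X'$, respectively. For any query, the squared difference between its angles under $c$ and $c'$ is at most twice the sum of its two charges. Along every halted run, these squared differences therefore sum to at most $1/4$. By \eqref{eq:angle} and induction over the queries, the Bhattacharyya coefficient between the two laws of the halted run is at least the infimum, over runs, of the product of the corresponding cosines. Since $\cos t\ge1-t^2/2$, this is at least $7/8$. The total variation distance is thus at most $\sqrt{1-(7/8)^2}<1/2$.

Let $\mathcal E$ be the event that $F'$ occurs or that the algorithm stops by itself and outputs the partition of $c$. Then $\Pr_c(\mathcal E^{\mathrm c})\le\delta+\Pr_c(F)$ and $\Pr_{c'}(\mathcal E)\le\delta+\Pr_{c'}(F')$. By Markov's inequality and \eqref{eq:charges},
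\[
\tfrac12\le\Pr\nolimits_c(\mathcal E^{\mathrm c})+\Pr\nolimits_{c'}(\mathcal E)\le2\delta+16\big(\E_c[X]+\E_{c'}[X']\big)\le0.2+128\,V\bar N .
\]
This proves \eqref{eq:goal}.\hfill$\square$

\section{Proofs of Results in Section~\ref{sec:upper}}

We use repeatedly that $M\le2^{\ell/8}$, that $h\le2^\ell$ in every round, and that $\ell$ exceeds a large absolute constant.

\subsection{Proof of Proposition~\ref{prop:sound}}\label{app:sound}

The following facts hold whatever the answers are.
\begin{itemize}[leftmargin=*]
\item There are $\lesssim\ell$ rounds, since each one halves $U$ or doubles $h$.
\item In \textsc{Cut}, the threshold $t_i-3\gamma$ lies above the median, so $G_0\le|P|\le|S|/2$. At most $G_i/\ell\le|P|/\ell$ items are flagged.
\item In one round, an item belongs to at most $\log_2M\le\ell/8$ sets $P$. Hence
\begin{equation}\label{eq:flags}
\textstyle\sum|P|\le\ell|U|/8,\quad\text{and at most }|U|/8\text{ items are flagged in the round.}
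\end{equation}
\item Every cell created by a pass has size at most $3s/4$. Hence the initial sizes of the passes in a round sum to $\lesssim\ell|U|$.
\item Each operation removes at least one item or aborts, so a pass has at most $s$ operations.
\end{itemize}

A test at level $h'$ takes $\lesssim\ell h'$ readings and $\lesssim\ell\kappa h'$ queries. A pass has $\lesssim\ell2^js$ tasks at level $2^{-j}h$. There are $\lesssim\ell$ values of $j$ and $\lesssim\ell$ scales, and each operation causes at most one extra test. Therefore
\begin{equation}\label{eq:tests}
\text{the tests of a pass take }\lesssim\ell^4hs\text{ readings and }\lesssim\ell^4\kappa hs\text{ queries.}
\end{equation}
The operations of a pass take at most $s^2$ readings. In total there are $\lesssim\ell^6hM^2$ readings and tests, which is at most $4^\ell$. Each reading uses $\lesssim\ell^4\kappa h$ queries, so there are at most $8^\ell\kappa$ queries. By the Chernoff bound and \eqref{eq:angle}, each reading is inaccurate with conditional probability at most $2e^{-\kappa}$. A union bound gives the claim on accuracy.

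Now suppose that all readings are accurate and all partners are in the right cluster. Then every probe is constant on clusters. If the test for \textsc{Extract}$(k,\eta)$ fires, some $u\ne k$ has $\theta(u,k)\ge\eta/2$. Writing $a=c_k$, this means that
\begin{equation}\label{eq:extract}
\theta_{aa}\ge\eta/2 .
\end{equation}
The operation then removes exactly $S\cap g_a$. So every leaf lies inside one cluster.

In \textsc{Cut}, the reading of an unflagged item differs by more than $2\gamma$ from every reading on the other side of the threshold. No member of its cluster can be on that side. It follows that
\begin{equation}\label{eq:intact}
\text{an item }u\text{ that stays unflagged ends the round in the same set as all of }U\cap g_{c_u}.
\end{equation}
Every leaf that is output is therefore of the form $U\cap g_a$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:cost}}\label{app:cost}

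{\bf A good event.} Let $\mathcal G$ be the event that all readings are accurate and that the following hold.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item Every test that fires has $\Pr(\xi\ge\eta/2)\ge\alpha/4$. Every test that does not fire has $\Pr(\xi\ge\eta)<\alpha$.
\item Every list $Z_j$ meets every cluster $z$ with $n_z\ge M/(2^js)$.
\item For every list $Z_0$ and all clusters $a,b$, at least a quarter of the entries $k$ satisfy $|\theta^-_{ac_k}-\theta^-_{bc_k}|\ge\rho(a,b)$.
\end{enumerate}
With accurate readings, each copy of $\xi$ is estimated within $\eta/4$. A violation of (G1) then requires that the empirical frequency of $\{\xi\ge\eta/2\}$ reach $\alpha/2$ although its probability is below $\alpha/4$, or that the frequency of $\{\xi\ge\eta\}$ fall below $\alpha/2$ although its probability is at least $\alpha$. By the multiplicative Chernoff bounds, this has conditional probability at most $e^{-10\ell}$ for each test. A list violates (G2) with probability at most $Me^{-120\ell}$. By Hoeffding's inequality, it violates (G3) with probability at most $M^2e^{-30\ell}$. There are at most $4^\ell$ tests and at most $4^\ell$ lists, so $\Pr(\mathcal G^{\mathrm c})\le e^{-7\ell}$.

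The event $\mathcal G^{\mathrm c}$ contributes at most $8^\ell\kappa e^{-7\ell}\le\kappa$ to the expected cost. We work on $\mathcal G$ from now on.

{\bf The cost of a round.} By (G1), \textsc{Extract} removes at least $\alpha|S|/4$ items. Before a \textsc{Cut}, at least a fraction $\alpha/4$ of the pairs in $S$ have $\xi\ge\eta/2$. The two readings of such a pair differ by more than $\eta/3$, so one of them is farther than $\eta/6$ from the median. Thus at least $\alpha|S|/8$ readings are that far, and $|P|\ge G_0\ge\alpha|S|/16$. In particular, neither operation aborts.

An operation at level $h'\le h$ costs $\lesssim\ell^4\kappa|S|/\eta^2=\ell^4\kappa h'\alpha|S|$ queries. This is $\lesssim\ell^4\kappa h$ per removed item. An item is extracted at most once in a round. By \eqref{eq:flags} and \eqref{eq:tests},
\begin{equation}\label{eq:round}
\text{a round costs }\lesssim\ell^5\kappa\,h|U|\text{ queries,}
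\end{equation}
where $U$ denotes the set at the start of that round.

{\bf A stalled round yields hard sets.} We claim that a stalled round at level $h$ yields a family $\mathcal A$ of disjoint sets such that
\begin{equation}\label{eq:claim}
\sum_{A\in\mathcal A}w(A)\ge|U|/4,\qquad w(A)\ge2\quad\text{and}\quad h\lesssim\ell\,\hh_w(A)\quad\text{for all }A\in\mathcal A .
\end{equation}

More than $|U|/2$ items survive the round, and every unflagged survivor is in a stuck set. By \eqref{eq:flags}, the stuck sets contain more than $3|U|/8$ unflagged items. Discard the stuck sets in which unflagged items are not a strict majority. This loses at most $|U|/8$ unflagged items.

For each remaining stuck set $S$, let $A$ be the set of labels of its unflagged items, and let $S_A$ be the set of items of $U$ with labels in $A$. By \eqref{eq:intact}, $S_A\subseteq S$, so the sets $A$ are disjoint. Earlier rounds removed only whole clusters, so $|S_A|=w(A)$. If $s$ is the initial size of the pass that produced $S$, then $|S|>3s/4$ and hence $|S|\ge2$. It follows that
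\[
3s/8<w(A)\le s,\qquad w(A)\ge2 .
\]
It remains to check (H1)--(H4) for $h$, up to a factor $\lesssim\ell$.

Consider a \textsc{Cut} task of this pass, with probe $\varphi$ and level $h'$. At each scale $\eta$, the last test did not fire. It was run on a set that contains $S_A$ and has at most $s$ items. By (G1), the fraction of pairs in $S_A$ on which $\varphi$ differs by at least $\eta$ is at most $8/(h'\eta^2)$. All differences are below one, and the smallest scale is below $2/\sqrt{h'}$. Viewing $\varphi$ as a function of the cluster, we obtain
\begin{equation}\label{eq:flat}
2\,\Var_{w,A}(\varphi)=\E_{w,A}\big[(\varphi(a)-\varphi(b))^2\big]\le\frac4{h'}+\sum_\eta4\eta^2\cdot\frac8{h'\eta^2}\lesssim\frac\ell{h'} .
\end{equation}

\emph{Condition (H1).} Let $a\in A$. If $n_a=1$, then $\theta_{aa}=0$ and the first part is trivial. Otherwise, the tasks in (a) include an item $k\in g_a$ such that $S_A\cap g_a$ has at least $w_a/2$ items other than $k$. In case (i) any member of $g_a$ will do, and in case (ii) we take the partner. Let $\eta$ be the power of two in $(\theta_{aa}/2,\theta_{aa}]$. If $h\eta^2<1$, then $h\theta_{aa}^2<4$. If $h\eta^2\ge1$, the last test for \textsc{Extract}$(k,\eta)$ did not fire, so $w_a/(2s)<1/(h\eta^2)$. In both cases $hw_a\theta_{aa}^2\lesssim w(A)$.

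For the second part, the column $\theta_{\cdot a}$ is the sum of a probe from (a) and of $\theta_{aa}$ times the indicator of $a$. The first summand has variance $\lesssim\ell/h$ by \eqref{eq:flat}. The second has variance at most $w_a\theta_{aa}^2/w(A)\lesssim1/h$.

\emph{Condition (H2).} The case $z\in A$ is covered by (H1). For $z\notin A$, the column $\theta_{\cdot z}$ agrees on $A$ with the probe of any member of $g_z$. Let $j\ge0$ be the least integer with $2^j\ge M/(n_zs)$, so that $2^j\le2(1+M/(n_zw(A)))$. If $2^j\le h$, then (G2) and \eqref{eq:flat} give $h\Var_{w,A}(\theta_{\cdot z})\lesssim\ell2^j$. If $2^j>h$, the same bound holds because the variance is at most one.

\emph{Conditions (H3) and (H4).} For (H3), average \eqref{eq:flat} over the probes from $Z_0$ and use (G3). For (H4), apply \eqref{eq:flat} to $\varphi_\star$. This proves \eqref{eq:claim}.

{\bf Conclusion.} By \eqref{eq:claim}, a stalled round has $h|U|\lesssim\ell\Phi_w$. Every round either has $h=1$ or comes after a stalled round at level $h/2$ on a set at least as large. Summing \eqref{eq:round} over $\lesssim\ell$ rounds gives the cost bound. By \eqref{eq:claim} and \eqref{eq:crude}, a stalled round also has $h\lesssim\ell M/\Delta^2$. Once $\ell$ exceeds a suitable constant times $\ln(M/\Delta)$, this implies $2h\le2^\ell$, so $\Sift$ does not abort on $\mathcal G$.\hfill$\square$

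\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}

{\bf Correctness.} Condition on a wrong candidate in the attempt with parameter $\ell$. Suppose first that some block meets two clusters. Then at least two edges of its cycle have mean below $1/2$. By the Chernoff bound and a union bound over $t\le N$, each of them passes with probability at most $Ne^{-\beta}=\sqrt\delta\,e^{-\ell}$. They use independent samples, so the split test succeeds with probability at most $\delta e^{-2\ell}$.

Otherwise, every block lies inside a cluster. Then all partners are in the right cluster, and two items of $R$ share a cluster. By Proposition~\ref{prop:sound}, the merge test succeeds with probability at most $\delta e^{-8\ell}$. Summing over attempts, the probability of a wrong output is at most $\delta$. The algorithm stops almost surely by the cost bound below.

{\bf Cost.} Call an attempt \emph{regular} if all readings in its search step are accurate. An attempt is irregular with probability at most $e^{-8\ell}$, and its last two steps never use more than $32^\ell L$ queries. The last two steps of irregular attempts thus contribute at most $L$ to the expected cost in total.

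In a regular attempt, any candidate is the true partition. By Proposition~\ref{prop:cost}, the search step of any attempt and the merge test of a regular attempt have expected cost
\[
\lesssim\ell^8\big(M+\Phi_\bn+(K+\Phi_\one)L\big).
\]

Consider the split test in a regular attempt, and an edge inside cluster $a$. The log-likelihood ratio of $B_{aa}$ against $1/2$ after $t$ answers is at most $t\,d(\hat x_t,1/2)$, and it can be positive only if $\hat x_t>1/2$. So the edge passes no later than the time at which this ratio reaches $\beta$. The increments of the ratio are at most $\ln2$ and have mean $d(B_{aa},1/2)$. By Wald's identity, that time has mean at most $(\beta+\ln2)/d(B_{aa},1/2)$. The cycle in $g_a$ has $n_a$ edges. Hence, even without the cap $N$, the split test has expected cost at most
\begin{equation}\label{eq:splitcost}
2\Tp(\beta+\ln2)\le\Tp(L+2\ln L+10\ell).
\end{equation}

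Every non-singleton block was produced by \textsc{Extract} at a scale $\eta\ge2^{-\ell/2}$. By \eqref{eq:extract} and \eqref{eq:angle}, this implies $\Tp\le2M\cdot2^\ell$. By \eqref{eq:splitcost} and Markov's inequality, the split test of a regular attempt fails with probability at most $4^{-\ell}$. The expected number of regular attempts that reach the split test is therefore at most $1/(1-4^{-\ell_0})\le1+1/M$. This accounts for the leading term in the proposition.

Finally, an attempt with $\ell\ge\ell^*$ is abandoned with probability at most $e^{-8\ell}+2e^{-7\ell}+4^{-\ell}\le2^{-\ell}$. So the expected sum of $\ell^8$ over all attempts made is $\lesssim\ln^8(M/\Delta)$. This bounds the remaining terms.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $W(A)=\sum_{a\in A}n_a/\theta_{aa}^2$. By \eqref{eq:angle}, $W([K])\le8\Tp$. Dividing the first part of (H1) by $\theta_{aa}^2$ and summing over $a\in A$ gives $w(A)\hh_w(A)\le w(A)W(A)/\nmin$. Hence
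\begin{equation}\label{eq:small}
w(A)\hh_w(A)\le r\,W(A)\qquad\text{if }w(A)\le\sqrt M .
\end{equation}
If $w(A)>\sqrt M$, the right-hand side of (H2) is at most $1+r$.

Take $w=\bn$. If $A$ is not balanced, applying (H1) to its largest cluster gives $\bn(A)\hh_\bn(A)\le4W(A)$. If $A$ is balanced and $\bn(A)>\sqrt M$, then (H2) gives $\hh_\bn(A)\le(1+r)/V(A)$. Together with \eqref{eq:small},
\[
\Phi_\bn\le(1+r)\Ts+8(4+r)\Tp .
\]

Take $w=\one$. Since $|A|\le K\le M/\nmin=r\sqrt M$, a set with $|A|>\sqrt M$ exists only if $r>1$. For such a set, (H2) and (H4) give $\hh_\one(A)\le2r/V_1(A)$. Together with \eqref{eq:small},
\[
\Phi_\one\le8r\,\Tp+2r\,\Tm ,
\]
and the last term is absent if $r\le1$. Finally, $M\le2\Tp$, $K\le2r\Tp$ and $1/M\le r$. Substituting these bounds into Proposition~\ref{prop:general} proves the theorem.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

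{\bf The family.} Let $\lambda=\lceil\log_2M\rceil$, $m=\lfloor\sqrt M/\nu\rfloor\ge10$, $J=\lfloor\sqrt M/4\rfloor$ and $Q=\lfloor M/(4\lambda\nu)\rfloor$. There are three kinds of clusters.
\begin{itemize}[leftmargin=*]
\item \emph{Target} clusters $(j,i)\in[J]\times[m]$ have size $\nu$. Those with first index $j$ form \emph{group} $j$.
\item \emph{Key} clusters $(y,t)\in[Q]\times[\lambda]$ have size $\nu$. Those with first index $y$ form \emph{key} $y$.
\item \emph{Address} clusters $t\in[\lambda]$ share the remaining items, at least $M/2$ of them, as evenly as possible.
\end{itemize}
Give distinct $\lambda$-bit names to the $J$ groups and the $Q\lambda$ key clusters. A target cluster carries the name of its group. For a map $f:[J]\to[Q]$, define $B$ as follows.
\begin{itemize}[leftmargin=*]
\item The diagonal entry is $\frac34+\frac t{8\lambda}$ for address cluster $t$, and $1$ for every other cluster.
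\item Between address cluster $t$ and a target or key cluster, the entry is $\frac14$ times bit $t$ of that cluster's name.
\item Between target $(j,i)$ and key cluster $(f(j),t)$, the entry is $\frac14$ times bit $t$ of $i$.
\item All other entries are $0$.
\end{itemize}
Let $\mathcal H$ contain these instances for all $f$ and all permutations of the items. They have $\nmin=\nu$ and $\Delta\ge\pi/12$.

{\bf Upper bound on $\OPT_\delta$.} An algorithm that knows $f$ starts as follows. It samples $O(\lambda^2)$ items, enough to include two distinct members of each address cluster. It estimates the means of all sampled pairs within $1/(20\lambda)$, which identifies a member $k_t$ of each address cluster $t$. It then queries every other item $O(\lambda)$ times against each $k_t$, which reveals the address items and the names of all other items. This uses $\tO(M)$ queries and, with suitable constants, fails with probability at most $1/M$.

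Let $\Gamma(u)$ consist of $k_1,\dots,k_\lambda$ and, if $u$ is in group $j$, one member of each cluster of key $f(j)$. If these items cannot be determined, let $\Gamma(u)$ be empty. Now run $\Alg$, adding to each pass the \textsc{Cut} tasks with probes $\varphi_k$, $k\in\bigcup_{u\in S}\Gamma(u)$, at level $h$. There are at most $\ell s$ new tasks, so the proofs of Propositions~\ref{prop:sound}--\ref{prop:general} are unchanged. In particular, the algorithm is $\delta$-correct on all of $\mathcal C$. By \eqref{eq:crude}, it costs $\tO(M^2)$ when the first phase fails, which contributes $\tO(M)$ in expectation.

When the first phase succeeds, \eqref{eq:flat} lets us add a condition to the definition of $\hh_w(A)$: $h\Var_{w,A}(\varphi_k)\le1$ for the address probes and for the key probes of every group that meets $A$. We show that $\hh_w(A)\lesssim\lambda$ with this condition.

If one cluster has more than half of the weight of $A$, then (H1) gives $\hh_w(A)\lesssim1$. Otherwise, two independent draws $a,b$ from $A$ are distinct with probability at least $1/2$. Define the \emph{type} of a cluster as its vector of values under the $\lambda$ address probes. Distinct types differ by at least $\pi/12$ in some coordinate, and distinct clusters of the same type are targets in one group. If $a$ and $b$ have different types with probability at least $1/8$, some address probe has variance $\gtrsim1/\lambda$. If not, one type has probability above $7/8$. Then, with probability at least $1/4$, $a$ and $b$ are distinct clusters of that type. That type is a group, and one of its key probes has variance $\gtrsim1/\lambda$.

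Thus $\Phi_\bn,\Phi_\one\lesssim M\lambda$. Since $\Tp\lesssim M$ and $L\le\ln M$, Proposition~\ref{prop:general} gives $\OPT_\delta(C)=\tO(M)$.

{\bf Lower bound.} Fix a $\delta$-correct algorithm. Fix the labels of the non-target items and the group of each target item. Permute the labels within each group uniformly, and draw $f$ uniformly. Let
\[
T=\big\lfloor\min\{\nu m^2/80,\ Q/10\}\big\rfloor\gtrsim M/(\nu\lambda).
\]
Fix a group $j$. Call a run \emph{quick} if it outputs the true partition and at most $T$ of its queries involve an item of group $j$. We couple runs on different instances by using the same internal randomness and the same uniform variables to generate the answers. Two coupled runs agree up to the first query whose mean differs between the instances.

First consider the \emph{keyless} instance, in which all entries between group $j$ and the keys are set to $0$. Let $p_0$ be the probability of a quick run on it. Draw $u,v$ independently and uniformly from group $j$, with labels $a,b$. Let $c'$ be the labeling $c$ with these two labels exchanged; it has the same law as $c$. When $a\ne b$, the queries whose means differ under $c$ and $c'$ are of two kinds, where $k\notin\{u,v\}$:
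\begin{enumerate}
\item $\{u,k\}$ with $c_k=b$, or $\{v,k\}$ with $c_k=a$;
\item $\{u,k\}$ with $c_k=a$, or $\{v,k\}$ with $c_k=b$.
\end{enumerate}
The pair $(u,v)$ is independent of $c$ and of the run on $c$. Each query of that run is therefore of the first kind with probability at most $4/(\nu m^2)$. By symmetry, the same bound holds for the second kind in the run on $c'$. Except with probability $8T/(\nu m^2)$, neither kind occurs among the first $T$ queries that involve group $j$. In that case, if one run is quick, the two runs are identical. They cannot both be correct when $a\ne b$, because $\nu\ge2$. Hence
\[
2p_0\le1+\frac1m+\frac{8T}{\nu m^2}\le1.2 .
\]

Now restore the key. The keyless run is independent of $f(j)$. Its first $T$ queries that involve group $j$ touch key $f(j)$ with probability at most $T/Q\le0.1$. So the real run is quick with probability at most $0.7$. It is correct with probability at least $0.9$. Thus, with probability at least $0.2$, more than $T$ queries involve group $j$. A query involves at most two groups, so
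\[
\E[\tau_\delta]\ge JT/10\gtrsim M^{3/2}/(\nu\ln M).
\]
Some instance in $\mathcal H$ attains at least this average.\hfill$\square$

\section{Proofs of Results in Section~\ref{sec:examples}}\label{app:examples}

In both examples the clusters have equal size, so $\E_{w,A}$ is uniform on $A$ for both weight vectors.

\subsection{Proof of Proposition~\ref{prop:generic}}
Fix $a\ne b$. The events $|\theta^-_{az}-\theta^-_{bz}|<\sigma/8$ are impossible for $z\in\{a,b\}$. For the other $z$, they are independent and have probability at most $1/4$. By Hoeffding's inequality and a union bound, $\rho(a,b)\ge\sigma/8$ for all $a\ne b$ with probability at least $1-K^2e^{-K/8}$.

On this event, (H3) gives $\hh_w(A)\le128/\sigma^2$ if $|A|\ge2$. If $|A|=1$, the same bound follows from \eqref{eq:crude}, since $\Delta\ge\sigma$. Hence $\Phi_\bn$, $\Phi_\one$ and $\Tp$ are all $\lesssim M/\sigma^2$, and Proposition~\ref{prop:general} applies.\hfill$\square$

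\subsection{Proof of Proposition~\ref{prop:geometric}}
Constants in this proof depend on $D$. For distinct $a,b$ and $z\notin\{a,b\}$,
\begin{equation}\label{eq:linear}
\theta_{az}-\theta_{bz}=\frac1D\Big\langle x_a-x_b,\ x_z-\frac{x_a+x_b}2\Big\rangle .
\end{equation}

{\bf Upper bound.} Choose a coordinate in which $x_a$ and $x_b$ differ most. Along each grid line in that direction, the right-hand side of \eqref{eq:linear} is an arithmetic progression with $m$ terms and step at least $\|x_a-x_b\|/(D^{3/2}m)$ in absolute value. At least half of its terms have absolute value at least $\|x_a-x_b\|/(6D^{3/2})$. For $z\in\{a,b\}$, we have $|\theta^-_{az}-\theta^-_{bz}|\ge1/4$. Hence $\rho(a,b)\gtrsim\|x_a-x_b\|$.

If $|A|\ge2$, counting grid points shows that at least half of $A$ lies at distance $\gtrsim(|A|/K)^{1/D}$ from any given point of $A$. By (H3) and \eqref{eq:crude},
\[
\hh_w(A)\lesssim\min\big\{|A|,\ (K/|A|)^{2/D}\big\}\le K^{2/(D+2)} .
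\]
By \eqref{eq:crude}, this also holds for $|A|=1$. Since $\Tp\asymp M$, Proposition~\ref{prop:general} gives the upper bound.

{\bf Lower bound.} Let $t=\max\{2,\lfloor m^{2/(D+2)}\rfloor\}$. Disjoint cubes of $t^D$ grid points cover at least a fraction $2^{-D}$ of the grid, and each cube $A$ is balanced. By \eqref{eq:linear}, any column $\theta_{\cdot z}$ varies by $\lesssim t/m$ on $A\setminus\{z\}$. The point $z$ has probability at most $t^{-D}$, and the diagonal is constant. Therefore
\[
V(A)=V_1(A)\lesssim(t/m)^2+t^{-D}\lesssim K^{-2/(D+2)} .
\]
It follows that $\Ts\gtrsim MK^{2/(D+2)}$ and $\Tm\gtrsim K^{1+2/(D+2)}$. Theorem~\ref{thm:lower} completes the proof.\hfill$\square$

\end{document}
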